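\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{How Many Perturbations per Example?\\ Two Thresholds for Distributional Adversarial Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under distributional adversarial loss, an adversary picks one of $k$ perturbation distributions for each example. The learner sees $n$ clean examples and $m$ draws from each of their distributions. We ask how small $m$ can be, and whether more clean examples can make up for fewer draws.

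For agnostic learning of a VC class to excess loss $\eps$ there are two thresholds, and we locate both up to constants. Learning is possible exactly when $m\gtrsim(\log k)/\eps$. The usual number of clean examples suffices when $m\gtrsim(\log k)/\eps^2$, but a constant factor below this value $\exp(\Omega(k^{0.49}))$ are needed. Between the thresholds, and away from the upper one, the sample complexity is multiplied by $\exp(\sqrt k/(m\eps^2))$, up to powers of $\log k$ in the exponent. The upper bounds are attained by proper learners. The lower bounds hold for every class of VC dimension at least three on an infinite domain, and for all learners.
\end{abstract}

\section{Introduction and Related Work}

Ahmadi, Bhandari, Blum, Dan and Jain~\cite{ABBDJ} proposed a model of robust learning in which each input $x$ has a family $\cU(x)$ of $k$ perturbation \emph{distributions}. A classifier pays its error rate on the worst of them. Their learner samples in two layers: it draws $n$ clean examples, and then $m$ perturbations from each distribution of each example. It minimizes the average, over clean examples, of the largest empirical error rate. For VC dimension $d$ and excess loss $\eps$, they take $n=\tilde O(d/\eps^2)$ and $m=\tilde O(1/\eps^2)$.

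The number $m$ has no counterpart in models with known perturbation sets. It matters whenever a perturbation has to be observed, as when each object is photographed $m$ times under each of $k$ conditions. Taking $m\approx1/\eps^2$ measures the loss of every single example accurately, although the learner only needs the average loss. This suggests our question:
\begin{quote}
\emph{How few perturbations per distribution are enough, and how many clean examples does it cost to use so few?}
\end{quote}

\paragraph{Our Contributions.}
\begin{itemize}
\item The least $m$ that permits agnostic learning is $\Theta((\log k)/\eps)$. The dependence on $\eps$ is quadratically better than in~\cite{ABBDJ}, and the dependence on $k$ cannot be removed. [Theorem~\ref{thm:main}]
\item Above this threshold we determine the cost in clean examples. Up to powers of $\log k$, the logarithm of the overhead is
\[
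\frac{\sqrt k}{m\eps^2}\cdot\exp\Big(-\Theta\big((m\eps^2\log^3k)^{1/4}\big)\Big).
\]
This gives a second threshold at $m=\Theta((\log k)/\eps^2)$, across which the dependence on $k$ changes from stretched exponential to at most logarithmic. [Theorem~\ref{thm:main}, Corollary~\ref{cor:phases}]
\item Two simpler results show where the cost comes from. In the realizable case $m=1$ suffices. In the agnostic case only a few examples need many draws, and a logarithmic number \emph{on average} is enough. [Propositions~\ref{prop:real} and~\ref{prop:ml}]
\end{itemize}
Proofs not given in the text appear in Appendix~\ref{app}.

\paragraph{Further related work.}
For known perturbation sets, VC classes are robustly learnable~\cite{AKM,MHS}, and recent work attains the classical VC rates~\cite{Mon,HS}. Those learners can evaluate the robust loss of a training example exactly, so our question does not arise for them.

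The closest statistical results concern populations of coins, each flipped $m$ times. Tian, Kong and Valiant~\cite{TKV} recover the distribution of the means to Wasserstein distance $\Theta(1/m)$ from enough individuals, and also treat a fixed number of coins per individual. Vinayak et al.~\cite{VKVK} obtain the rate $1/\sqrt{m\log n}$ for one coin and larger $m$. For fixed $k$ our rates have this known form. What is new is the dependence on $k$, and the resulting theorem for learning.

If every mean takes one of two known values, estimating the expected maximum is the basic step of noisy population recovery. That problem has sample complexity $\exp(\Theta(k^{1/3}))$ at constant noise and accuracy~\cite{DOS,PSW}. With arbitrary means, we find the exponent $1/2$ in place of $1/3$.

We use the method of polynomial approximation and moment matching for nonsmooth functionals~\cite{LNS,CL}. The factor $\sqrt k$ is the approximate degree of OR~\cite{NS}. Our two-layer priors are modelled on the composition of one-sided dual polynomials for the AND--OR tree~\cite{BT,She}. Proposition~\ref{prop:ml} is a uniform version of multilevel Monte Carlo. That technique was applied to expected maxima in~\cite{GG}, and to validating nested risks in~\cite{SS}.

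\section{Learning from Few Perturbations}

\subsection{Problem Setup}

\paragraph{Loss Function.}
Let $\cX$ be an infinite domain, let $\cH\subseteq\{\pm1\}^{\cX}$ have finite VC dimension $d\ge1$, and let $\cD$ be a distribution on $\cX\times\{\pm1\}$. Each $x$ has a list $\cU(x)=(u_1,\dots,u_k)$ of distributions on $\cX$, with repetitions allowed. The loss of~\cite{ABBDJ} is
\[
\DR_\cD(h)=\E_{(x,y)\sim\cD}\Big[\max_{u\in\cU(x)}\Pr_{z\sim u}[h(z)\ne y]\Big].
\]
For a randomized classifier, the inner probability includes its randomness. We make the usual measurability assumptions. Throughout, $k\ge2$, $0<\eps\le1/2$ and $L=\ln k$. The letters $c,C$ denote positive absolute constants, which may change between statements.

\paragraph{Sample Complexity.}
An \emph{$(n,m)$-sample} consists of $n$ independent examples from $\cD$ together with, for each example $(x,y)$ and each $j\le k$, independent draws $z_{j,1},\dots,z_{j,m}$ from the $j$th member of $\cU(x)$. Like the algorithm of~\cite{ABBDJ}, a learner has no other access to $\cU$.

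\begin{definition}
Let $n^*=n^*(\cH,k,m,\eps)$ be the least $n$ for which some learner has the following guarantee. For all $\cD$ and $\cU$, given an $(n,m)$-sample, with probability at least $2/3$ it outputs $f$ with $\DR_\cD(f)\le\inf_{h\in\cH}\DR_\cD(h)+\eps$. The classifier $f$ may be randomized and need not belong to $\cH$. If there is no such $n$, then $n^*=\infty$.
\end{definition}

\subsection{Learning Algorithm}

Fix $h$ and a clean example $(x,y)$. The error bits $\xi_{j,s}=\ind[h(z_{j,s})\ne y]$ are $m$ independent flips of each of $k$ coins, and coin $j$ has mean $p_j=\Pr_{z\sim u_j}[h(z)\ne y]$. The loss on this example is $\max_jp_j$. Define the \emph{bias} of a statistic $\psi:\{0,1\}^{k\times m}\to\mathbb R$ to be
\[
\sup_{p\in[0,1]^k}\big|\E_p\,\psi(\xi)-\max_jp_j\big|.
\]
Our learner, \emph{$\psi$-ERM}, returns an $h\in\cH$ that minimizes the average of $\psi(\xi)$ over the clean examples.

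\begin{lemma}\label{lem:erm}
Suppose $\psi$ has bias at most $\eps/4$ and $|\psi|\le B$, where $B\ge1$. Then $\psi$-ERM has excess loss at most $\eps$ with probability $1-\delta$ once
\[
n\ge CB^2\eps^{-2}\big(d\ln(Bkm/\eps)+\ln(1/\delta)\big).
\]
\end{lemma}

The learner of~\cite{ABBDJ} uses the \emph{plug-in statistic} $\max_j\frac1m\sum_s\xi_{j,s}$. It has $B=1$, and its bias is at most $\sqrt{L/(2m)}$ by the sub-Gaussian maximal inequality. We will lower the bias by letting $\psi$ take large values of both signs.

\subsection{The Realizable Case}

When some hypothesis has zero loss, no accurate estimate is needed. The sampled points can be treated as a finite perturbation set, as in~\cite{AKM}.

\begin{proposition}\label{prop:real}
Suppose $\DR_\cD(h^*)=0$ for some $h^*\in\cH$. Let $m=1$ and $n\ge C\eps^{-1}(d\ln(k/\eps)+\ln(1/\delta))$. With probability $1-\delta$, some $h\in\cH$ is correct on all sampled perturbations, and every such $h$ has $\DR_\cD(h)\le\eps$.
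\end{proposition}

\begin{proof}
The binary loss $\max_j\xi_{j,1}$ has expectation at least $\DR_\cD(h)$, and it vanishes almost surely for $h^*$. By Sauer's lemma it has at most $(2enk/d)^d$ patterns on $2n$ examples. The classical double-sampling bound on the failure probability is therefore $2(2enk/d)^d2^{-\eps n/2}\le\delta$.
\end{proof}

\subsection{The Agnostic Case}

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $\cH$ with $d\ge3$, every $k\ge2$ and every $\eps\le c$. Put $\lambda=(m\eps^2L^3)^{1/4}$.
\begin{enumerate}
\item[(i)] If $m\le cL/\eps$, then $n^*=\infty$.
\item[(ii)] If $m\ge CL/\eps$, then
\[
cd\left(\frac1{\eps^2}+\exp\Big(\frac{c}{L^2}\cdot\frac{\sqrt k}{m\eps^2}\,e^{-C\lambda}\Big)\right)
\;\le\; n^*\;\le\;
\frac{Cd\ln(k/\eps)}{\eps^2}\exp\Big(CL^2\cdot\frac{\sqrt k}{m\eps^2}\,e^{-c\lambda}\Big).
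\]
\end{enumerate}
The upper bound is attained by $\psi$-ERM, with $\psi$ depending only on $k$, $m$ and $\eps$.
\end{theorem}

\begin{corollary}\label{cor:phases}
In the setting of Theorem~\ref{thm:main}, there are absolute constants $c',C'>0$ such that:
\begin{enumerate}
\item[(a)] If $m\ge C'L/\eps^2$, then $n^*=O(d\ln(k/\eps)/\eps^2)$.
\item[(b)] If $m\le c'L/\eps^2$, then $n^*\ge c'd\exp(c'k^{0.49})$.
\item[(c)] If $CL/\eps\le m\le1/(\eps^2L^3)$, then
\[
\Omega\Big(\ln\frac1\eps+\frac{1}{L^2}\cdot\frac{\sqrt k}{m\eps^2}\Big)\le\ln\frac{n^*}{d}\le O\Big(\ln\frac1\eps+L^2\cdot\frac{\sqrt k}{m\eps^2}\Big).
\]
\end{enumerate}
\end{corollary}

The three parts follow by substituting $\lambda\ge C'^{1/4}L$, $\lambda\le c'^{1/4}L$ and $\lambda\le1$, respectively.

Part (a) is essentially the agnostic bound of~\cite{ABBDJ}. That bound is stated with $m=\Omega(\eps^{-2}\log(1/\eps))$, and Theorem~\ref{thm:main}(i) shows that some dependence on $k$ has to be added. Its proof passes from one distribution to the maximum over $k$ without a union bound. Inserting one replaces $\log(1/\eps)$ by $\log(k/\eps)$.

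The upper bound in Theorem~\ref{thm:main} combines Lemma~\ref{lem:erm} with a statistic built in Section~\ref{sec:upper}. The lower bounds combine the next lemma with priors built in Section~\ref{sec:lower}. For a prior $\Pi$ on $[0,1]^k$, let $Q_\Pi$ be the law of the flips $\xi$ when $p\sim\Pi$. Call finitely supported priors $\Pi_0,\Pi_1$ \emph{separated} if
\[
\E_{\Pi_1}\max_jp_j-\E_{\Pi_0}\max_jp_j\ge40\eps.
\]

\begin{lemma}\label{lem:reduction}
Suppose $d\ge3$ and $\Pi_0,\Pi_1$ are separated. Let $\tau=\TV(Q_{\Pi_0},Q_{\Pi_1})$. Then $n^*\ge(d-2)/(10\tau)$. In particular, $n^*=\infty$ if $\tau=0$.
\end{lemma}

\subsection{Extension to Unequal Numbers of Perturbations}

The lower bounds apply to any learner, adaptive or not, that takes at most $m$ draws from each distribution of each example. They constrain the largest number of draws. The average can be far smaller.

\begin{proposition}\label{prop:ml}
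Let $J=\lceil\log_2(8L/\eps^2)\rceil$. Some proper learner has excess loss at most $\eps$ with probability $2/3$, uses $O(J^2Ld\ln(k/\eps)/\eps^2)$ clean examples, and takes at most $J+1$ draws per distribution on average.
\end{proposition}

This learner makes $\tilde O(dk/\eps^2)$ draws in total, compared with $\tilde O(dk/\eps^4)$ in~\cite{ABBDJ}.

\section{Estimating the Largest of $k$ Means}

\subsection{A Statistic with Small Bias}\label{sec:upper}

\begin{theorem}\label{thm:stat}
If $m\ge CL/\eps$, there is a statistic $\psi$ with bias at most $\eps$ and
\[
\ln\|\psi\|_\infty\le CL^2\cdot\frac{\sqrt k}{m\eps^2}\,e^{-c\lambda},\qquad\lambda=(m\eps^2L^3)^{1/4}.
\]
\end{theorem}

We locate $\max_jp_j$ by a noisy binary search, using tests that need to be probabilities only in expectation. A \emph{signed test} is a statistic $\phi$ with $\E_p\phi\in[0,1]$ for every $p\in[0,1]^k$. Its \emph{cost} is $\ln\max_\xi(|\phi(\xi)|+|1-\phi(\xi)|)$. An ordinary test has cost zero. Signed tests on disjoint flips can be composed adaptively, and their costs add.

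The tests are built from two statistics of a single coin. The mean of the first is a sharp step between $0$ and $1$. The mean of the second may be large to the right of the step, which makes that statistic much cheaper.

\begin{lemma}\label{lem:coin}
Let $0\le t<t+\Delta\le1$ and $a=m\Delta^2$. Suppose $m\ge CL/\Delta$ and $a\le L$. There are statistics $\hat q,\hat g$ of $m$ flips of one coin, with means $q(p),g(p)$, that satisfy the following.
\begin{enumerate}
\item[(a)] $|\hat q|\le\exp(O(L^2/a))$ and $0\le q\le1$. Moreover, $q(p)\le1/(100k)$ for $p\le t$, and $q(p)\ge0.99$ for $p\ge t+\Delta$.
\item[(b)] If $L\ge60$, then $|\hat g|\le k^{0.1}$ and $g\ge0$. Moreover, $g(p)\le2$ for $p\le t$, and $g(p)\ge\frac12\exp((aL^3)^{1/4}/120)$ for $p\ge t+\Delta$.
\end{enumerate}
\end{lemma}

Averaging $\hat g$ over the coins detects the case where many means are large. Otherwise at most $K$ of them are large, for a suitable $K$. A polynomial of degree $O(\sqrt K)$ in the statistics $\hat q$ then detects whether any mean is large.

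\begin{lemma}\label{lem:test}
Let $0\le t<t+\Delta\le1$ and $m\ge CL/\Delta$. There is a signed test with mean at most $1/3$ when $\max_jp_j\le t$, and at least $2/3$ when $\max_jp_j\ge t+\Delta$. Its cost is at most $F(m\Delta^2)$, where
\[
F(a)=CL^2\sqrt k\,a^{-1}\exp\big(-c(aL^3)^{1/4}\big).
\]
\end{lemma}

\subsection{Priors That Are Hard to Tell Apart}\label{sec:lower}

\begin{theorem}\label{thm:priors}
There are absolute constants $c_1,c_2,\eps_0>0$ such that, for $\eps\le\eps_0$:
\begin{enumerate}
\item[(i)] If $m\le c_1L/\eps$, there are separated priors with $Q_{\Pi_0}=Q_{\Pi_1}$.
\item[(ii)] If $c_1L/\eps<m\le c_2L/\eps^2$, there are separated priors with
\[
\TV(Q_{\Pi_0},Q_{\Pi_1})\le\exp\Big(-\frac c{L^2}\cdot\frac{\sqrt k}{m\eps^2}\,e^{-C\lambda}\Big).
\]
\end{enumerate}
\end{theorem}

We match moments twice. The inner layer gives two laws for a single mean, only one of which has an atom planted slightly above a threshold. The outer layer hides what fraction of the $k$ means follow that law.

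The difficulty is in the inner layer. Any other mass above the threshold has $k$ chances to affect the maximum. Yet if we forbid such mass, too few moments can be matched. The next lemma allows an exponentially small amount. Write $x_+=\max(x,0)$.

\begin{lemma}\label{lem:inner}
Let $r$ be an integer, $1\le\Lambda\le r$ and $0<x_0<\Lambda/r$. Put $A=4\exp(4\sqrt{rx_0\Lambda})$. There are finitely supported probability measures $\nu_0$ and $\nu_1=A^{-1}\delta_{x_0}+\nu'$ on $[-1,1]$, with $\nu'\ge0$, that have the same first $r$ moments and satisfy
\[
\int x_+\,d(\nu_0+\nu')\le x_0e^{-\Lambda}.
\]
\end{lemma}

The functions $p\mapsto\E_p\psi$ are exactly the polynomials of degree at most $m$ in each variable. Theorems~\ref{thm:stat} and~\ref{thm:priors}(i) therefore also give a result in approximation theory.

\begin{corollary}
The best uniform approximation of $\max_jp_j$ on $[0,1]^k$ by polynomials of degree at most $m$ in each variable has error $\Theta(\min\{1,(\ln k)/m\})$.
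\end{corollary}

\paragraph{Conclusion.}
Clean examples can replace perturbations down to $m\approx(\log k)/\eps$ and no further. Below $m\approx(\log k)/\eps^2$ the replacement is very expensive for large $k$. We have not closed the factor $O(\log^4k)$ between the exponents in Theorem~\ref{thm:main}(ii), or matched the constants in front of $\lambda$. Our results are worst-case over $\cU$, and we make no claim about running time.

\appendix
\section{Missing Proofs}\label{app}

We use the following classical facts. Here $T_r$ is the Chebyshev polynomial, so that $T_r(\cosh\theta)=\cosh r\theta$, and $P$ is a real polynomial of degree at most $r$.
\begin{enumerate}
\item[(F1)] For $\eta,\kappa\in(0,1/2)$, some polynomial of degree $O(\ln(1/\kappa)/\eta)$ maps $[0,1]$ into $[0,1]$, is at most $\kappa$ on $[0,\frac12-\eta]$, and is at least $1-\kappa$ on $[\frac12+\eta,1]$. This follows from Jackson's theorem and majority amplification; see~\cite{DGJSV}.
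\item[(F2)] If $|P|\le1$ on $[0,1]$, then $|P'|\le2r^2$ on $[0,1]$, and the absolute values of the coefficients of $P$ sum to $e^{O(r)}$ (Markov).
\item[(F3)] Let $\Phi(z)=z+\sqrt{z^2-1}$, with the branch for which $|\Phi|\ge1$. Then $|P(z)|\le|\Phi(z)|^r\max_{[-1,1]}|P|$ (Bernstein).
\item[(F4)] Suppose a continuous $f$ on $[0,1]$ is at uniform distance at least $\eta$ from every polynomial of degree at most $D$. Then there are finitely supported probability measures $\rho_0,\rho_1$ on $[0,1]$ with the same first $D$ moments and $\int f\,d(\rho_1-\rho_0)\ge2\eta$ (duality).
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:erm}}
The expected surrogate loss of each $h$ is within $\eps/4$ of $\DR_\cD(h)$. The $n$ surrogate losses of $h$ are determined by its labels on $nkm$ points, so they form at most $(enkm/d)^d$ distinct vectors. Symmetrization, Massart's lemma and McDiarmid's inequality show that, with probability $1-\delta$, all empirical surrogate losses are within
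\[
O\Big(B\sqrt{\big(d\ln(enkm/d)+\ln(1/\delta)\big)/n}\Big)\le\eps/4
\]
of their expectations. They are then within $\eps/2$ of the true losses, so a minimizer has excess loss at most $\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:coin}}

\paragraph{Blocks.}
We first show that for every $\ell\ge1$ and $t_0\in[0,1]$ there is $\chi:\{0,1\}^\ell\to[0,1]$ whose mean $y(p)$ is nondecreasing and satisfies
\begin{equation}\label{eq:block}
y(t_0)=\tfrac12,\qquad|y(p)-\tfrac12|\ge\tfrac1{12}\min\{1,|p-t_0|\sqrt\ell\}.
\end{equation}
Let $S$ be the number of ones. Let $\chi$ equal $1$, $\theta$ or $0$ according as $S>s_0$, $S=s_0$ or $S<s_0$. Choose $s_0$ and $\theta\in[0,1]$ so that $y(t_0)=1/2$. For $0<p<1$,
\[
p(1-p)\,y'(p)=\mathrm{Cov}(\chi,S)=\E[(\chi-y)(S-s_0)]\ge\min\{y,1-y\}\,\E|S-s_0|.
\]
Put $v=\ell p(1-p)\le\ell/4$. The fourth central moment of $S$ is at most $3v^2+v$, so H\"older's inequality gives
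\[
\E|S-s_0|\ge\tfrac12\E|S-\E S|\ge\frac{v}{2\sqrt{3v+1}}\ge\frac v{3\sqrt\ell}.
\]
Thus $y'\ge\sqrt\ell/12$ as long as $y\in[1/4,3/4]$, which proves~\eqref{eq:block}.

Given $1\le r\le m$, form $r$ disjoint blocks of $\ell=\lfloor m/r\rfloor\ge m/(2r)$ flips. Let $\chi_1,\dots,\chi_r$ be the values of $\chi$ on these blocks. For a polynomial $P(y)=\sum_{i\le r}\alpha_iy^i$, the statistic $\sum_i\alpha_i\chi_1\cdots\chi_i$ has mean $P(y(p))$ and absolute value at most $\sum_i|\alpha_i|$.

\paragraph{Part (a).}
Take $t_0=t+\Delta/2$ and $r=\lceil C_0L^2/a\rceil$, for a large constant $C_0$. Then $r\ge a$. Also $r\le m$ if $C$ is large, because $L^2/a\le m/C^2$. By~\eqref{eq:block}, for $p$ outside $(t,t+\Delta)$ we have $|y(p)-\frac12|\ge\eta:=\frac1{36}\sqrt{a/r}$. Since $r\eta\ge\sqrt{C_0}L/36$, the polynomial of (F1) with $\kappa=1/(100k)$ has degree at most $r$. Use it as $P$. By (F2), $|\hat q|\le e^{O(r)}=e^{O(L^2/a)}$.

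\paragraph{Part (b).}
Take $t_0=t$, $r=\lfloor L/30\rfloor\in[L/60,m]$ and $P(y)=1+T_r(4y-1)$. All roots of $T_r(4y-1)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $|T_r(-5)|\le10^r$, and $|\hat g|\le1+10^r\le k^{0.1}$.

We have $P\ge0$ on $[0,1]$ and $P\le2$ on $[0,1/2]$. For $p\ge t+\Delta$, \eqref{eq:block} gives $4y(p)-1\ge1+\eta$ with $\eta=\frac13\sqrt{a/L}$. Since $\cosh\sqrt\eta\le1+\eta$,
\[
g(p)\ge T_r(1+\eta)\ge\tfrac12e^{r\sqrt\eta}\ge\tfrac12\exp\big((aL^3)^{1/4}/120\big).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:test}}
Let $a=m\Delta^2$. If $a\ge8L$, accept when some empirical mean exceeds $t+\Delta/2$. This test has cost zero and errs with probability at most $ke^{-a/2}\le1/8$. From now on assume $a<8L$.

Take two disjoint batches of $\lfloor m/2\rfloor$ flips of each coin. We apply Lemma~\ref{lem:coin} with gap $\Delta/2$, so that its parameter is $a'=\lfloor m/2\rfloor\Delta^2/4\in[a/12,L]$. On the second batch of coin $j$, compute $\hat q_j$ for the interval $[t+\Delta/2,t+\Delta]$. Put
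\[
b=\tfrac12\exp\big((a'L^3)^{1/4}/120\big)\le k^{1/120}.
\]

\paragraph{The screen.}
Let $b_0$ be a large absolute constant. If $b\le b_0$, set $K=k$, and say that the screen never fires. If $b>b_0$, then $k>b_0^{120}$ is large, and we set $K=\lceil8k/b\rceil\ge k^{0.9}$. In this case compute $\hat g_j$ on the first batch of coin $j$, for the interval $[t,t+\Delta/2]$. The screen \emph{fires} if $\frac1k\sum_j\hat g_j>3$. In both cases,
\begin{equation}\label{eq:K}
\sqrt K=O\Big(\sqrt k\exp\big(-c(aL^3)^{1/4}\big)\Big).
\end{equation}

Let $\pi$ be the probability that the screen fires. For the analysis, let $N$ be a sum of independent Bernoulli variables with means $q(p_1),\dots,q(p_k)$. We claim that
\begin{equation}\label{eq:screen}
\pi\le0.01\ \text{ if }\max_jp_j\le t,\qquad\text{and}\qquad(1-\pi)\Pr[N>K]\,e^{12\sqrt k}\le0.01\ \text{ for all }p.
\end{equation}
Both statements are trivial when $b\le b_0$, so let $b>b_0$. By Hoeffding's inequality, the average of the $\hat g_j$ deviates from its mean by $1$ in a given direction with probability at most $\exp(-k^{0.8}/2)$. There are three cases to check.
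\begin{itemize}
\item If $\max_jp_j\le t$, that mean is at most $2$. Hence $\pi\le\exp(-k^{0.8}/2)$.
\item If more than $K/2$ coins have $p_j>t+\Delta/2$, that mean is at least $Kb/(2k)\ge4$. Hence $1-\pi\le\exp(-k^{0.8}/2)$.
\item If at most $K/2$ coins have $p_j>t+\Delta/2$, then $N>K$ requires more than $K/2$ successes among variables whose means sum to at most $1/100$. Hence $\Pr[N>K]\le10^{-K}$.
\end{itemize}
Since $k$ is large and $K\ge k^{0.9}$, \eqref{eq:screen} follows.

\paragraph{The polynomial.}
Let $D=\lceil5\sqrt K\rceil\le6\sqrt K$ and
\[
R(x)=1-\frac{T_D\big(1+2(1-x)/K\big)}{T_D(1+2/K)}.
\]
The denominator is at least $1+2D^2/K>50$. Thus $R(0)=0$ and $|R-1|\le0.02$ on $[1,K]$. Since $\operatorname{arccosh}(1+2u)\le2\sqrt u$, we also have $|R(x)-1|\le e^{12\sqrt x}$ for every integer $x\ge0$.

Write $R(x)=\sum_{i\le D}\beta_i\binom xi$. The coefficient $\beta_i$ is the $i$th forward difference of $R$ at $0$, so $|\beta_i|\le e^{O(D)}$. Define
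\[
\hat R=\sum_{i\le D}\beta_i\sum_{I\subseteq[k],\,|I|=i}\ \prod_{j\in I}\hat q_j.
\]
The coins are independent, so $\E\hat R=\E R(N)$. Moreover,
\begin{equation}\label{eq:R}
|\hat R|\le\exp\big(O(D(L+L^2/a))\big)=\exp\big(O(\sqrt KL^2/a)\big).
\end{equation}

\paragraph{The test.}
Let $\phi_0=1$ if the screen fires, and $\phi_0=\hat R$ otherwise. The two batches are independent, so $\E\phi_0=\pi+(1-\pi)\E R(N)$. Compare this with
\[
\alpha=\pi+(1-\pi)\Pr[N\ge1]\in[0,1].
\]
The bounds on $R$ and~\eqref{eq:screen} give $|\E\phi_0-\alpha|\le0.03$ for every $p$. If $\max_jp_j\le t$, then $\alpha\le0.02$. If $\max_jp_j\ge t+\Delta$, then $\alpha\ge0.99$. Hence $\phi=0.1+0.8\phi_0$ is a signed test with the required means. The bound on its cost follows from~\eqref{eq:K} and~\eqref{eq:R}. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

\paragraph{Composing signed tests.}
Consider a complete binary tree with a signed test $\phi_v$ at each internal node $v$, and an output in $[0,1]$ at each leaf. Suppose that different depths use disjoint sets of flips. Give the accepting edge out of $v$ weight $\phi_v$, and the rejecting edge weight $1-\phi_v$. Let $\psi$ be the sum, over leaves, of the output times the product of the weights on the path.

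By independence across depths, $\E_p\psi$ equals the expected output of the random walk that accepts at $v$ with probability $\E_p\phi_v$. By induction on depth, $\ln\|\psi\|_\infty$ is at most the sum, over depths, of the largest cost at that depth. So it suffices to design an ordinary randomized procedure and add up its costs.

\paragraph{The search.}
Choose $I$ so that $\eta=(2/3)^I\in(\eps/3,\eps/2]$, and put $w_i=\eta(3/2)^i$. Start from $[0,1]$ and run stages $i=I,\dots,1$. At stage $i$ the current interval is $[x,x+w_i]$. Run the test of Lemma~\ref{lem:test} $20i+1$ times, with $t=x+w_i/3$ and gap $\Delta_i=w_i/3$. If most runs accept, keep the upper two thirds of the interval. Otherwise keep the lower two thirds. At the end, output the midpoint.

Suppose $\max_jp_j$ lies in the current interval at stage $i$. By Hoeffding's inequality it is discarded with probability at most $e^{-20i/18}\le3^{-i}$. If this happens, the final error is still at most $w_i$. The expected absolute error is therefore at most $\eta+\sum_{i\ge1}3^{-i}w_i\le2\eta\le\eps$.

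\paragraph{Flips and costs.}
Give each test at stage $i$ its own $m_i=\lfloor c_0m(3/4)^i\rfloor$ flips of each coin, where $1/c_0=\sum_{i\ge1}(20i+1)(3/4)^i$. This uses at most $m$ flips of each coin. The quantity inside the floor is at least $c_0m\eps/3\ge1$, so rounding loses at most a factor of two. Hence, for an absolute constant $c_0'>0$,
\[
m_i\Delta_i\ge c_0'\,m\eps\,(9/8)^i,\qquad m_i\Delta_i^2\ge c_0'\,m\eps^2\,(27/16)^i.
\]
The first inequality shows that Lemma~\ref{lem:test} applies at every stage once $C$ is large. Since $aF(a)$ is decreasing, the second shows that the total cost is at most
\[
F(c_0'm\eps^2)\sum_{i\ge1}(20i+1)(16/27)^i=O\big(F(c_0'm\eps^2)\big).
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}
Let $W(x)=1+e^\Lambda x_+/x_0$. We claim that every real polynomial $P$ of degree at most $r$ with $|P|\le W$ on $[-1,1]$ satisfies $|P(x_0)|\le A$.

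\paragraph{A bound in the plane.}
Consider $P(z)/\big((z+ix_0)\Phi(z)^r\big)$. This function is analytic in the upper half-plane, is continuous on its closure, and tends to $0$ at infinity. On $[-1,1]$ its modulus is at most $2e^\Lambda/x_0$, because $|x+ix_0|\ge\max\{|x|,x_0\}$. On the rest of the real line the same bound follows from (F3), because $\max_{[-1,1]}|P|\le2e^\Lambda/x_0$ and $|x+ix_0|\ge1$.

Apply the maximum principle, and use $|\Phi(z)|\le|z|+\sqrt{|z|^2+1}\le e^{|z|}$. This gives
\begin{equation}\label{eq:plane}
|P(z)|\le2e^\Lambda\,(1+|z|/x_0)\,e^{r|z|}.
\end{equation}
By conjugation, \eqref{eq:plane} holds in the whole plane.

\paragraph{Extrapolation.}
On the half-disc $\{\mathrm{Re}\,\zeta\ge0,\ |\zeta|^2\le\Lambda/r\}$, put
\[
G(\zeta)=\frac{P(\zeta^2)}{(1+\zeta/\sqrt{x_0})^2}.
\]
The denominator has modulus at least $1+|\zeta|^2/x_0$. On the diameter we have $\zeta^2\in[-1,0]$, so $|G|\le1$. On the arc, \eqref{eq:plane} gives $|G|\le2e^{2\Lambda}\le e^{3\Lambda}$.

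The harmonic measure of the arc, seen from the interior point $\sqrt{x_0}$, is $\frac4\pi\arctan\sqrt{rx_0/\Lambda}$. Since $\ln|G|$ is subharmonic,
\[
\ln|G(\sqrt{x_0})|\le\tfrac{12}\pi\sqrt{rx_0\Lambda}\le4\sqrt{rx_0\Lambda}.
\]
As $P(x_0)=4G(\sqrt{x_0})$, the claim follows.

\paragraph{Duality.}
By the claim and the theorems of Hahn--Banach and Carath\'eodory, there is a finitely supported signed measure $\sigma=\sigma^+-\sigma^-$ on $[-1,1]$ with
\[
\int W\,d|\sigma|\le A,\qquad\int P\,d\sigma=P(x_0)\quad\text{whenever }\deg P\le r.
\]
Taking $P=1$ shows that $\sigma^+$ and $\delta_{x_0}+\sigma^-$ have the same mass $Z$, and $Z\le A$. Set
\[
\nu_0=\frac{\sigma^++(A-Z)\delta_0}{A},\qquad\nu'=\frac{\sigma^-+(A-Z)\delta_0}{A}.
\]
Then $\nu_0$ and $\nu_1$ are probability measures with the same first $r$ moments. Finally, $\int x_+\,d(\nu_0+\nu')=A^{-1}\int x_+\,d|\sigma|\le x_0e^{-\Lambda}$. \qed

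\subsection{Proof of Theorem~\ref{thm:priors}}
Put $\Delta=1600\eps$ and $\Lambda=\ln(40k)\in[L,7L]$. In each part we will choose an integer $r\ge\Lambda$ and a width $w\in(0,1]$. We then set $x_0=2\Delta/w$ and check that
\begin{equation}\label{eq:A}
4\sqrt{rx_0\Lambda}\le\ln2+L/2.
\end{equation}
This implies $x_0<\Lambda/r$, so Lemma~\ref{lem:inner} applies, with $A\le8\sqrt k$.

\paragraph{The priors.}
For $\gamma\in[0,1]$, draw $X_1,\dots,X_{k-1}$ independently from $(1-\gamma)\nu_0+\gamma\nu_1$. Set $p_j=(1+wX_j)/2$ for $j<k$, and $p_k=1/2$. Let $M(\gamma)=\E\max_jp_j=\frac12+\frac w2\E\max_j(X_j)_+$. The probability that some $X_j$ comes from the planted atom is
\[
f(\gamma)=1-(1-\gamma/A)^{k-1}.
\]
All other draws together add at most $kx_0e^{-\Lambda}=x_0/40$ to $\E\max_j(X_j)_+$. Hence
\begin{equation}\label{eq:M}
0\le M(\gamma)-\tfrac12-\Delta f(\gamma)\le\Delta/40.
\end{equation}

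Let $K=(k-1)/A\ge1/16$ and $D=\lfloor\sqrt K/4\rfloor$. We claim that $f$ is at distance at least $1/40$ from every polynomial $P$ of degree at most $D$. If $K<16$, then $D=0$, and the claim follows from $f(1)-f(0)\ge1-e^{-1/16}>1/20$. If $K\ge16$ and $P$ is within $1/40$ of $f$, then $|P-\frac12|\le0.525$. By (F2), $P(1/K)-P(0)\le1.05D^2/K<0.07$. This contradicts $f(1/K)-f(0)\ge1-1/e$.

Take $\rho_0,\rho_1$ from (F4). For $b\in\{0,1\}$, let $\Pi_b$ be the law of $p$ when $\gamma\sim\rho_b$. By~\eqref{eq:M}, the expected maxima differ by at least $\Delta/20-\Delta/40=40\eps$. So the priors are separated.

Let $P_b$ be the law of $m$ flips of one coin with mean $(1+wX)/2$, where $X\sim\nu_b$. Coin $k$ is independent of the others and has the same law under both priors. Given $\gamma$, the other flips have law $(P_0+\gamma(P_1-P_0))^{\otimes(k-1)}$. Expand this in powers of $\gamma$. The terms of degree at most $D$ cancel between $\rho_0$ and $\rho_1$, and higher moments differ by at most $1$. Thus
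\begin{equation}\label{eq:outer}
\|Q_{\Pi_1}-Q_{\Pi_0}\|_1\le\sum_{i>D}\big(k\|P_1-P_0\|_1\big)^i.
\end{equation}

\paragraph{Part (i).}
Take $w=1$ and $r=\lfloor c_1L/\eps\rfloor\ge m$. Then $rx_0\le3200c_1L$, so~\eqref{eq:A} holds for small $c_1$. For small $\eps_0$ we also have $r\ge\Lambda$. The law of $m$ flips depends only on the first $m$ moments of the mean. Hence $P_0=P_1$, and $Q_{\Pi_0}=Q_{\Pi_1}$.

\paragraph{Part (ii).}
Write $a=m\eps^2\le c_2L$. For a small constant $c_3\le c_1^2$, take
\[
r=\Big\lceil6\Lambda+\frac{c_3}{a\Lambda^2}\Big\rceil,\qquad w=\frac14\sqrt{\frac rm}.
\]
Since $m\eps>c_1L$, we have $c_3/(a\Lambda^2)\le m/(L\Lambda)^2\le m$. For small $\eps_0$ we also have $7\Lambda\le m$. So $r\le2m$ and $w\le1$. Next,
\[
rx_0=12800\sqrt{ar}\le12800\big(\sqrt{7a\Lambda}+\sqrt{c_3}/\Lambda\big).
\]
It follows that $4\sqrt{rx_0\Lambda}\le C_1\lambda+C_1c_3^{1/4}$ for an absolute constant $C_1$. Choose $c_3$ so that $C_1c_3^{1/4}\le\ln2$, and $c_2$ so that $C_1c_2^{1/4}\le1/2$. Then~\eqref{eq:A} holds, and $A\le8e^{C_1\lambda}$.

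Encode the flips of one coin as signs $s_1,\dots,s_m$. Given $X$, their density with respect to the uniform law is $\prod_i(1+wXs_i)$. The first $r$ moments of $X$ agree under $\nu_0$ and $\nu_1$. By Cauchy--Schwarz and Parseval,
\[
\|P_1-P_0\|_1^2\le4\sum_{i>r}\binom miw^{2i}\le4\sum_{i>r}\Big(\frac{er}{16i}\Big)^i\le4\cdot4^{-r}.
\]
As $r\ge6\Lambda$, this gives $k\|P_1-P_0\|_1\le2^{-r/2}$. By~\eqref{eq:outer},
\[
\TV(Q_{\Pi_0},Q_{\Pi_1})\le2^{-r(D+1)/2}.
\]
Finally, $r\ge c_3/(49aL^2)$ and $D+1\ge\sqrt K/4\ge\sqrt k\,e^{-C_1\lambda/2}/16$. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}
Let $d'=d-2$, and let $v_1,\dots,v_{d'},b_{+1},b_{-1}$ be shattered by $\cH$. Fix a learner and a finite $n$ with $n\tau\le d'/10$. We show that the learner fails on some instance.

\paragraph{The instance.}
Choose disjoint sets $X_{i,y}\subseteq\cX$ of size $N$, for $i\le d'$ and $y=\pm1$. Let $\cD$ pick $(i,y)$ uniformly and return a uniform point of $X_{i,y}$ with label $y$.

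Draw $\omega\in\{\pm1\}^{d'}$ uniformly. For each $x\in X_{i,y}$, independently draw $p(x)$ from $\Pi_1$ if $y=\omega_i$, and from $\Pi_0$ otherwise. Let the $j$th member of $\cU(x)$ be
\[
p_j(x)\,\delta_{v_i}+(1-p_j(x))\,\delta_{b_y}.
\]
A draw from this distribution is equivalent to a flip of a coin with mean $p_j(x)$.

\paragraph{The excess loss.}
Let $\mu_{i,y}$ be the average of $\max_jp_j(x)$ over $X_{i,y}$. For a classifier $f$, let $e_i=\Pr[f(v_i)\ne\omega_i]$, where the probability is over the internal randomness of $f$. Let $\bar e$ be the average of the $e_i$. Ignoring errors on $b_{\pm1}$ gives
\[
\DR_\cD(f)\ge\frac1{2d'}\sum_i\big(e_i\,\mu_{i,\omega_i}+(1-e_i)\,\mu_{i,-\omega_i}\big).
\]
Some $h\in\cH$ has $h(v_i)=\omega_i$ for all $i$ and $h(b_y)=y$ for both $y$. It attains equality with every $e_i=0$.

As $N\to\infty$, with probability tending to one we have $\mu_{i,\omega_i}-\mu_{i,-\omega_i}>20\eps$ for all $i$. On that event, every $f$ with $\bar e\ge0.1$ has excess loss more than $\eps$.

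\paragraph{The information bound.}
Consider the idealized experiment in which each sampled example receives a fresh vector $p$. It can be coupled with the real experiment unless a clean point repeats, and repeats have vanishing probability as $N\to\infty$.

In the idealized experiment, changing $\omega_i$ moves the law of the sample by at most $n\tau/d'\le0.1$ in total variation. The learner's output therefore satisfies $\E e_i\ge0.45$ for every $i$. Hence $\Pr[\bar e\ge0.1]\ge0.35/0.9>0.38$.

For large $N$, the learner thus fails in the real experiment with probability more than $1/3$, on average over $\cU$. The same holds for some fixed $\cU$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Part (i) follows from Theorem~\ref{thm:priors}(i) and Lemma~\ref{lem:reduction}.

For the upper bound in (ii), first suppose $m\ge8L/\eps^2$. Keep $\lceil8L/\eps^2\rceil$ draws per distribution and apply Lemma~\ref{lem:erm} to the plug-in statistic. Otherwise, apply Lemma~\ref{lem:erm} to the statistic of Theorem~\ref{thm:stat} with accuracy $\eps/4$. Here $\ln(km/\eps)=O(\ln(k/\eps))$, and the factor $B^2(1+\ln B)\le B^3$ is absorbed into the exponential.

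For the lower bound in (ii), note that taking every $u_j=\delta_x$ gives ordinary agnostic learning. So $n^*=\Omega(d/\eps^2)$. If $m\le c_2L/\eps^2$, the exponential term follows from Theorem~\ref{thm:priors} and Lemma~\ref{lem:reduction}. If $m>c_2L/\eps^2$, then $\lambda\ge c_2^{1/4}L$. For large $C$ this gives $\sqrt ke^{-C\lambda}\le1$, so the exponential term is bounded by a constant and the first bound suffices. \qed

\subsection{Proof of Proposition~\ref{prop:ml}}
Let $N$ be the least multiple of $2^J$ that is at least $CJ^2Ld\ln(k/\eps)/\eps^2$, and put $V=d\ln(ekN/d)$. At each level $\ell=0,\dots,J$, draw $n_\ell=N2^{-\ell}$ fresh examples, with $2^\ell$ draws per distribution. This uses between $N$ and $2N$ examples and $(J+1)kN$ draws. For large $C$, every $n_\ell$ is at least $V$.

For one example, let $M_\ell(h)$ be the plug-in statistic on the first $2^\ell$ draws. Set $M_{-1}=0$ and $Y_\ell=M_\ell-M_{\ell-1}$. The learner minimizes, over $h\in\cH$, the sum over $\ell$ of the average of $Y_\ell(h)$ at level $\ell$. This objective has expectation $\E M_J(h)$, which is within $\eps/4$ of $\DR_\cD(h)$.

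Each level contains $kN$ perturbations, on which $\cH$ has at most $e^V$ patterns. By symmetrization and Massart's lemma, the expected uniform deviation at level $\ell$ is
\begin{equation}\label{eq:dev}
O\bigg(\frac{\sqrt V}{n_\ell}\Big(\E\sup_h\sum_{i\le n_\ell}Y_{\ell,i}(h)^2\Big)^{1/2}\bigg),
\end{equation}
where $i$ indexes the examples at that level.

For $\ell\ge1$ we have $|Y_{\ell,i}|\le\max_j|W_{ij}|$. Here $W_{ij}$ is $2^{-\ell}$ times the difference between the numbers of errors in the two halves of the draws from distribution $j$. Pair up the two halves and swap each pair independently with probability $1/2$. This preserves the law of the sample.

Condition on the pairs and fix a pattern. The $W_{ij}$ are then independent Rademacher sums with variance at most $2^{-\ell-1}$, so $\E\exp(2^{\ell-1}W_{ij}^2)\le\sqrt2$. There are at most $e^Vk^{n_\ell}$ ways to choose a pattern and one index $j$ for each example. The exponential maximal inequality gives
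\[
\E\sup_h\sum_i\max_jW_{ij}^2\le2^{1-\ell}\big(V+n_\ell(L+1)\big)=O(n_\ell L2^{-\ell}).
\]
Thus~\eqref{eq:dev} is $O(\sqrt{VL/N})$. The same holds for $\ell=0$, since $|Y_0|\le1$.

Summing over levels, the expected uniform deviation of the objective is $O(J\sqrt{VL/N})$. For large $C$ this is at most $\eps/12$. By Markov's inequality the deviation is at most $\eps/4$ with probability $2/3$, and then the minimizer has excess loss at most $\eps$. \qed

\end{document}
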